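# Max–Min Bilevel Estimation for Exponential Random Graph Models with Almost as Many Latent Types as Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

I show that one network reveals the triangle parameter of a dense exponential random graph model (ERGM) even when homophily is unobserved and almost unrestricted. The $n$ agents may belong to $k$ hidden types with arbitrary bounded affinities between types. I construct a max–min estimator whose error is $n^{-1/2}+(k/n)^{3/2}$ up to logarithmic factors. It is consistent for $k$ as large as $n/\mathrm{polylog}(n)$, and it attains the optimal rate, up to logarithms, for all $k\le n^{2/3}$. The guarantee covers all bounded parameter values, including phase transitions. When homophily is an unknown $s$-smooth function of hidden positions in $d$ dimensions, the threshold is $s=d/4$. Above it the triangle parameter can be estimated consistently, and below it no procedure can reliably find even its sign. The estimator uses exhaustive search, so the results concern what the data can reveal and not fast computation.

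## 1 Introduction

Two people with many friends in common are often friends themselves. One explanation is transitivity: common friends make a link more valuable. Another is homophily: the people involved resemble each other. Under the first, a policy that creates some links induces others. Under the second it does not.

The ERGM contains both mechanisms and arises as the stationary law of a network formation game (Mele, 2017). Mele and Zhu (2023) estimate it through a mean-field approximation. Choi (2025) recasts their estimator as a regularized bilevel program, with the aim of recovering the triangle parameter and its sign. Both papers model homophily through observed attributes. In practice people also sort on traits that no survey records, and such sorting creates triangles too.

This paper asks how much unobserved homophily a single network can tolerate. With $k$ hidden types, the nuisance consists of an unknown assignment of agents and about $k^2/2$ affinities. I show that their number can come within logarithmic factors of the number of dyads.

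The estimator counts triangles in the residuals of a first-stage fit. When $k$ is large, the bias of this count can exceed the signal. I estimate the bias by the value of a bilevel problem:

$$\widehat b=\max_{V\in\mathcal V}\ \tau\big(V,V'(V)\big)\tag{Upper level}$$

$$\text{subject to}\quad V'(V)\in\arg\min_{V'\in\mathcal V}\tau(V,V').\tag{Lower level}$$

Here $V$ and $V'$ are candidate descriptions of the hidden types. The function $\tau$ measures the part of the residual triangle count that the two descriptions explain together.

Section 2 presents the contributions and related work. Section 3 defines the model, Section 4 explains the method, and Section 5 states the algorithm. Section 6 gives the theorems and Section 7 concludes. Appendix A contains the proofs.

## 2 Contributions and literature review

### 2.1 Contributions

First, I separate transitivity from homophily with up to $n/\mathrm{polylog}(n)$ hidden types. The types need not be balanced, well separated or recoverable. Up to $n^{2/3}$ types cost only logarithmic factors relative to one type. With $n$ types the problem is impossible, so the range of consistency is sharp up to logarithms.

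Second, I find the smoothness threshold for nonparametric latent space models. It is $s=d/4$, whether or not the positions are observed. For $s\ge 3d/4$ the estimator attains the rate $n^{-1/2}$ up to logarithms.

Third, the results show that the rank of the homophily matrix does not determine the difficulty of the problem. A matrix of rank $n^{0.99}$ generated by types is harmless. Yet matrices of rank about $\sqrt n$, with entries of size about $n^{-1/4}$, can conceal the sign of the triangle parameter.

Fourth, the analysis needs no weak dependence, mixing or uniqueness condition. It applies in the degenerate region of the ERGM and to interactions of either sign.

### 2.2 Related literature

#### 2.2.1 Transitivity and unobserved heterogeneity

Following Mele (2017), W. Y. Gao (2020) records as open whether even degree heterogeneity can be separated from link externalities in one large network. Dzemski (2019) and Pelican and Graham (2020) test for excess transitivity or strategic interaction with additive agent effects and observed homophily.

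The closest identification results are two recent ones. Gao, Li and Xu (2026) treat one pairwise stable network with additive fixed effects. Dano, Graham and Sbai Sassi (2026) allow unobserved homophily but observe the network repeatedly. Their models differ from the ERGM. Peixoto (2022) separates communities from triadic closure by Bayesian inference in another generative model. The present paper uses one cross-section and allows non-additive heterogeneity of nearly maximal dimension.

#### 2.2.2 Estimation of dense ERGMs

Chatterjee and Diaconis (2013) show that different parameters can have the same graph limit. Eldan and Gross (2018) show that dense ERGMs resemble mixtures of block models. Mukherjee, Sen and Wu (2026) find that pseudolikelihood for the homogeneous edge–triangle model is ill-conditioned in a ferromagnetic regime. The information used here lies below the scale of the graph limit. It is carried by signed triangles, which Bubeck et al. (2016) use to detect latent geometry.

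#### 2.2.3 Bias correction

Armstrong, Weidner and Zeleneev (2022) bound the bias from weak latent factors in panels through the nuclear norm. Robins et al. (2008) estimate higher-order bias by projecting on a known sieve. My correction also projects on a sieve, but the right sieve is unknown. Comparing a candidate with its enlargements is in the spirit of Lepski (1991).

The proofs borrow three further tools: the concentration argument of Chatterjee (2007), conditioning on subsets of variables (Dagan et al., 2021), and Gaussian auxiliary variables (Park and Newman, 2004). The lower bound also uses moment matching, as in Lepski, Nemirovski and Spokoiny (1999).

## 3 The ERGM with latent homophily

**Definition 1.** Let $S(g)$ and $T(g)$ count the two-stars and triangles of a simple graph $g$ on $[n]$. The observed adjacency matrix $G=(g_{ij})$ has law

$$\Pr(G=g)\ \propto\ \exp\Big\{\sum_{i<j}\alpha_{ij}g_{ij}+\frac\beta nS(g)+\frac\gamma nT(g)\Big\}.\tag{1}$$

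The matrix $\alpha$ is symmetric with zero diagonal. The target is $\gamma$, and both $\alpha$ and $\beta$ are unknown.

This is the potential in Choi (2025), with the direct payoffs left unobserved. Let $\sigma(t)=1/(1+e^{-t})$. Given all other dyads, $ij$ is linked with probability $P_{ij}=\sigma(H_{ij})$, where

$$H_{ij}=\alpha_{ij}+\frac1n\sum_{l\ne i,j}\big\{\beta(g_{il}+g_{jl})+\gamma g_{il}g_{jl}\big\}.\tag{2}$$

Set $P_{ii}=0$, $E=G-P$ and $v=P\circ(1-P)$, where $\circ$ is the entrywise product.

For a dyad $e$, let $\partial_ef$ be the change in $f$ when $g_e$ goes from 0 to 1. Write $e\sim e'$ if the two dyads share exactly one agent. For distinct $i,j,l$,

$$\partial_{jl}H_{ij}=(\beta+\gamma g_{il})/n,\qquad\text{and}\qquad \partial_{e'}H_e=0\ \text{ unless }e\sim e'.\tag{3}$$

The norms $\|\cdot\|_{op}$, $\|\cdot\|_F$ and $\|\cdot\|_4$ are the $\ell^\infty$, $\ell^2$ and $\ell^4$ norms of the singular values. For vectors, $\|\cdot\|$ is the Euclidean norm.

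Split $[n]$ into fixed groups $I_1,I_2,I_3$ whose sizes differ by at most one, with indices read modulo 3. For an $n\times n$ matrix $M$, let $M_a$ be its $I_a\times I_{a+1}$ block.

## 4 Max–min bilevel estimation

### 4.1 Limitations of mean-field and plug-in estimation

The mean-field equations are $\mu_{ij}=\sigma(H_{ij}(\mu))$. For any link probabilities $\mu_{ij}\in(0,1)$ and any $(\beta,\gamma)$, these equations can be solved for $\alpha$. If $\mu$ depends only on types, so does the solution. Hence the mean-field equations place no restriction on $\gamma$, and an $\ell_2$ penalty on $\mu$ does not change this.

Residuals do carry information. Let $\widehat P_a$ be a fit that uses only $G_a$. Put $R_a=G_a-\widehat P_a$ and $\Delta_a=P_a-\widehat P_a$. Lemma 5 makes precise the relation

$$\operatorname{tr}(R_1R_2R_3)\approx\gamma\widehat J+b,$$

where

$$\widehat J=\frac1n\operatorname{tr}\big((G_1\circ R_1)(G_2\circ R_2)(G_3\circ R_3)\big),\qquad b=\operatorname{tr}(\Delta_1\Delta_2\Delta_3).\tag{4}$$

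The observable $\widehat J$ has order $n^2$. The obstacle is the bias $b$. If the errors have rank of order $k$ and operator norm of order $\sqrt n$, the resulting bound is $kn^{3/2}$, which is useful only for $k\ll\sqrt n$. The optimal squared error for a block model is $k^2+n\log k$ (Gao, Lu and Zhou, 2015), and using it reaches only $k\ll n^{3/4}$. To go further, I estimate $b$ itself.

### 4.2 The max–min correction

For a subspace $W\subseteq\mathbb R^n$, let $\Pi_a^W$ be the orthogonal projection of $\mathbb R^{I_a}$ onto $\{w|_{I_a}:w\in W\}$. For an $I_a\times I_{a+1}$ matrix $M$, write

$$M^W=\Pi_a^WM\,\Pi_{a+1}^W .$$

Suppose $W$ contains the subspaces used by the first stage and a subspace $V^*$ that describes the true types. Then $\Delta_a^W\approx\Delta_a$, while most of the noise is projected away. So $\operatorname{tr}(R_1^WR_2^WR_3^W)$ estimates $b$.

The subspace $V^*$ cannot in general be found. However, adding a wrong candidate to $V^*$ does little harm. Let two players each contribute one candidate, the first to maximize the statistic and the second to minimize it. Either player can choose $V^*$. Hence neither can move the value far from $b$.

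## 5 Description of algorithm

The inputs are a parameter bound $B$, a number of types $k$ and a number of traits $q$, as in Section 6.1. Put

$$p=q+\lceil4B^2\rceil,\qquad k'=k\lceil16B^2p\rceil^p,\qquad m=\lceil\log_2n\rceil,$$

$$K=k'(m+1)^p,\qquad \Lambda=K^{3/4}+\sqrt{n\log n}.$$

A *description* assigns each agent a label $t_i\in[k']$ and a point $\xi_i\in(n^{-1}\mathbb Z\cap[-1,1])^p$. Its subspace consists of the vectors $(f_{t_i}(\xi_i))_{i\le n}$, where $f_1,\dots,f_{k'}$ are polynomials of degree at most $m$.

Let $\mathcal V$ be the family of these subspaces, and let $\mathcal V_5$ be the family of sums of at most five of them. Every $W\in\mathcal V_5$ has dimension at most $5K$, and $\log|\mathcal V_5|=O(n\log n)$. The constants $C_0,C_1$ below come from Lemma 3.

**Algorithm 1 (Max–min bilevel estimator).**

**Step 1.** For $a=1,2,3$, let $(\widehat P_a,\widehat V_a)$ minimize $\|M-M^V\|_F$ over $M\in[0,1]^{I_a\times I_{a+1}}$ and $V\in\mathcal V$, subject to

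$$\|G_a-M\|_{op}\le C_0\sqrt n,\qquad\max_{W\in\mathcal V_5}\|(G_a-M)^W\|_4\le C_1\Lambda.\tag{5}$$

The choice $M=G_a$ is always feasible. Break ties using only $G_a$, and set $R_a=G_a-\widehat P_a$.

**Step 2.** For $V,V'\in\mathcal V$, put $W=V+V'+\widehat V_1+\widehat V_2+\widehat V_3$ and $\tau(V,V')=\operatorname{tr}(R_1^WR_2^WR_3^W)$. Compute

$$\widehat b=\max_{V\in\mathcal V}\min_{V'\in\mathcal V}\tau(V,V').$$

**Step 3.** Return $\widehat\gamma=\{\operatorname{tr}(R_1R_2R_3)-\widehat b\}/\widehat J$, truncated to $[-B,B]$. Return 0 if $\widehat J=0$.

## 6 Theoretical analysis of algorithm

### 6.1 Assumptions

The first assumption keeps the network dense. The bound may be arbitrarily large.

**Assumption 1 (Boundedness).** For a known $B\ge1$, all of $|\alpha_{ij}|$, $|\beta|$ and $|\gamma|$ are at most $B$.

The second describes the heterogeneity.

**Assumption 2 (Latent types).** For some $1\le k\le n$, $q\ge1$ and $\varepsilon\ge0$, there are types $z_i\in[k]$, traits $x_i\in[-1,1]^q$ and coefficients $w_{t,j}\in[-B,B]^q$, all unobserved, such that

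$$\frac1{n^2}\sum_{i\ne j}\big(\alpha_{ij}-x_i^\top w_{z_i,j}\big)^2\le\varepsilon^2 .$$

Arbitrary affinities between $k$ types correspond to $q=1$ and $\varepsilon=0$. Adding an individual effect for every agent requires $q=2$.

Below, $C$ and $c$ denote positive constants that depend only on $B$ and $q$.

### 6.2 Theorems

The first theorem bounds the risk of the estimator, which does not need to know $\varepsilon$.

**Theorem 1.** Under Assumptions 1 and 2, for all $n\ge3$,

$$\mathbb E|\widehat\gamma-\gamma|\le C\left\{\frac{(\log n)^{3/2}}{\sqrt n}+(\log n)^{C}\Big(\frac kn\Big)^{3/2}+\sqrt n\,\varepsilon^2\right\}.$$

The second shows that the first and third terms cannot be improved by more than logarithms.

**Theorem 2.** The following hold for all large $n$.

(i) Let $n^{-1/2}\le\gamma_0\le1$. There are priors $\mu_+$ and $\mu_-$, supported on matrices with

$$\max_{i\ne j}\Big|\alpha_{ij}\mp\gamma_0\frac{n-2}{4n}\Big|\le\gamma_0^{1/2}n^{-1/4}(\log n)^{10},$$

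such that the two laws of $G$ under $\alpha\sim\mu_\pm$ and $(\beta,\gamma)=\pm(-\gamma_0/2,\gamma_0)$ are at total variation distance $o(1)$, uniformly in $\gamma_0$.

(ii) For every $k$ and $\varepsilon$, the minimax risk under Assumptions 1 and 2 is at least

$$c\left\{n^{-1/2}+\min\Big(1,\frac{\sqrt n\,\varepsilon^2}{(\log n)^{20}}\Big)\right\}.$$

**Corollary 1 (Number of types).** Let $\varepsilon=0$.

(i) For some $C'=C'(B,q)$, the estimator is uniformly consistent if $k\le n/(\log n)^{C'}$.

(ii) If $k\le n^{2/3}$, the minimax risk is $n^{-1/2}$ up to logarithmic factors.

(iii) If $k=n$, no estimator is uniformly consistent.

For the next result, let $\underline s$ be the largest integer strictly below $s>0$. Call a function *$s$-smooth* if its derivatives of order at most $\underline s$ are bounded by $B$, and those of order $\underline s$ are $(s-\underline s)$-Hölder with constant $B$.

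**Corollary 2 (Smoothness threshold).** Let $|\beta|,|\gamma|\le B$ and $\alpha_{ij}=f(u_i,u_j)$ for $i\ne j$. Here $f$ is an unknown symmetric $s$-smooth function, and $u_1,\dots,u_n$ are arbitrary unknown points of $[0,1]^d$.

(i) If $s>d/4$, a suitable choice of $k$ and $q$ gives

$$\mathbb E|\widehat\gamma-\gamma|\le C(\log n)^C\,n^{-\min\left\{\frac12,\ \frac{3(4s-d)}{2(4s+3d)}\right\}},\qquad C=C(B,s,d).$$

In particular, the sign of any fixed $\gamma\ne0$ is recovered with probability tending to one.

(ii) If $s<d/4$, every test of $\gamma=1$ against $\gamma=-1$ has worst-case error probability at least $1/2-o(1)$, even if the positions are observed.

## 7 Conclusion

One dense network separates transitivity from latent homophily with almost as many hidden types as agents. For smooth homophily, the dividing line is $s=d/4$. The method estimates the bias caused by the hidden structure without having to recover that structure.

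Three questions remain open. First, Algorithm 1 searches over $e^{O(n\log n)}$ candidates, and I do not know whether polynomial time suffices for the same range. Second, I have not proved that the term $(k/n)^{3/2}$ is optimal for $n^{2/3}\ll k\ll n$. The exact rate for $d/4\le s<3d/4$ is likewise open. Third, the lower bounds treat heterogeneity as fixed effects. It would be useful to extend them to independently sampled positions.

## Appendix A

I repeatedly use two cases of Hölder's inequality for matrices:

$$|\operatorname{tr}(XYZ)|\le\|X\|_{op}\|Y\|_F\|Z\|_F,\qquad\|YZ\|_F\le\|Y\|_4\|Z\|_4 .$$

### Proof of Theorem 1

Put $\rho=n\varepsilon+\sqrt n$ and $\omega=\sqrt{n\log n}\,\Lambda^2+\sqrt n\,\rho^2$. Note that $\omega\ge n^{3/2}$. Since $K\le Ck(\log n)^p$, it suffices to prove $\mathbb E|\widehat\gamma-\gamma|\le C\omega/n^2$. Since $|\widehat\gamma-\gamma|\le2B$, we may assume that $\omega/n^2$ is below a small constant.

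Work on the event where the conclusions of Lemma 3, with $\Omega$ the set of all dyads, and of Lemma 6 hold. Its complement has probability at most $C/n$. Let $V^*$ be given by Lemma 4. Call $W\in\mathcal V_5$ *adequate* if it contains $V^*+\widehat V_1+\widehat V_2+\widehat V_3$.

*First stage.* By Lemma 3, $P_a$ satisfies (5). Therefore

$$\|\widehat P_a-\widehat P_a^{\widehat V_a}\|_F\le\|P_a-P_a^{V^*}\|_F\le C\rho .$$

The map $M\mapsto M^W$ is an orthogonal projection whose range grows with $W$. Also $\Delta_a=R_a-E_a$. Hence, for adequate $W$,

$$\|\Delta_a-\Delta_a^W\|_F\le C\rho,\qquad\|\Delta_a\|_{op}\le2C_0\sqrt n,\qquad\|\Delta_a^W\|_4\le2C_1\Lambda.\tag{6}$$

Since $\|M\|_F^2\le\sqrt n\|M\|_4^2$, it follows that

$$\|\Delta_a\|_F^2\le C(\sqrt n\Lambda^2+\rho^2)\le C\omega.\tag{7}$$

*The max–min step.* Let $W$ be adequate. Insert the projections $\Pi_1^W,\Pi_2^W,\Pi_3^W$ into $b=\operatorname{tr}(\Delta_1\Delta_2\Delta_3)$ one at a time. By (6), inserting $\Pi_a^W$ changes the trace by at most

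$$\|\Delta_{a-1}(I-\Pi_a^W)\|_F\,\|(I-\Pi_a^W)\Delta_a\|_F\,\|\Delta_{a+1}\|_{op}\le C\sqrt n\rho^2 .$$

Combining this with Lemma 6 gives $|\operatorname{tr}(R_1^WR_2^WR_3^W)-b|\le C\omega$ for every adequate $W$. The subspace in Step 2 is adequate whenever $V=V^*$ or $V'=V^*$. Thus

$$b-C\omega\le\min_{V'}\tau(V^*,V')\le\widehat b\le\max_V\tau(V,V^*)\le b+C\omega .$$

*Conclusion.* Lemma 5 and (7) now give $\widehat J\ge cn^2$ and

$$|\operatorname{tr}(R_1R_2R_3)-\widehat b-\gamma\widehat J|\le|\Xi|+C\omega .$$

Truncation can only reduce the error, and $\mathbb E|\Xi|\le Cn^{3/2}\le C\omega$. Dividing by $\widehat J$ and taking expectations completes the proof. ∎

### Proof of Theorem 2

Let $Y_{ij}=2g_{ij}-1$ for $i\ne j$, and $Y_{ii}=0$. Expanding the product over each triple gives

$$\tfrac16\operatorname{tr}Y^3=8T-4S+2(n-2)\sum_{i<j}g_{ij}-\tbinom n3 .$$

So, for a symmetric matrix $A$ with zero diagonal, the law proportional to

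$$\exp\Big\{\tfrac12\operatorname{tr}(AY)+\frac{\gamma}{48n}\operatorname{tr}Y^3\Big\}\tag{8}$$

is model (1) with $\alpha_{ij}=2A_{ij}+\gamma(n-2)/(4n)$ and $\beta=-\gamma/2$.

Under (8) we have $Y=\tanh F+2E$ entrywise, where $F_{ij}=A_{ij}+\gamma(Y^2)_{ij}/(8n)$ for $i\ne j$ and $F_{ii}=0$. If $|\gamma|\le1$, then

$$\|\tanh F-\tanh A\|_F\le\|Y^2\|_F/(8n)\le\|Y\|_{op}/8 .$$

Consequently

$$\|Y\|_{op}\le\tfrac87\big(\|\tanh A\|_{op}+2\|E\|_{op}\big).\tag{9}$$

**Part (i).**

*Construction.* Let $K_0=\frac87(2+2C_0)$, where $C_0$ is the constant of Lemma 3(a) for $B=1$. Let $\kappa\le1/(2K_0)$ be a small absolute constant, fixed in Claim 2. Set

$$L=\lceil2\log_2n\rceil,\qquad N=\lceil\gamma_0\sqrt nL^3/\kappa^3\rceil,\qquad r=NL,\qquad\eta=\frac{\gamma_0\sqrt n}{24\kappa^3N}.$$

Then $\eta\le1/(8L^3)$ and $(\log n)^4\le r\le C\gamma_0\sqrt n(\log n)^4$.

Let $\theta_1^\pm,\dots,\theta_r^\pm$ list the numbers $\kappa t_i(\mp\eta)$ of Lemma 7, each repeated $N$ times. For $\zeta=(\zeta_1,\dots,\zeta_r)\in\mathbb R^{n\times r}$, let $A^\pm(\zeta)$ be the matrix $n^{-1/2}\sum_l\theta_l^\pm\zeta_l\zeta_l^\top$ with its diagonal set to zero.

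Put $w=\sqrt{r/n}$. Let $\mathcal U_\pm$ be the set of $\zeta$ for which $A=A^\pm(\zeta)$ satisfies

$$\|A\|_{op}\le\sqrt n,\qquad\max_i\|A_{i\cdot}\|\le\sqrt r\log n,\qquad\max_{i,j}|A_{ij}|\le w(\log n)^7 .$$

Define a joint law $\nu_\pm$ of $(Y,\zeta)$ as follows. Take (8) with $A=A^\pm(\zeta)$ and $\gamma=\pm\gamma_0$. Multiply it by the standard Gaussian density of $\zeta$ and by $\mathbf 1\{\zeta\in\mathcal U_\pm\}$, and normalize.

Given $\zeta$, the graph follows model (1). So the $\zeta$-marginal of $\nu_\pm$ defines a prior $\mu_\pm$ on $\alpha$. It has the stated support, because $w(\log n)^7\le C\gamma_0^{1/2}n^{-1/4}(\log n)^9$.

Write $Q_\theta=(I-\theta Y/\sqrt n)^{-1}$. Let $\mathcal Y$ be the set of $Y$ such that $\|Y\|_{op}\le K_0\sqrt n$ and $|(Q_\theta)_{ij}|\le w(\log n)^2$ for all $i\ne j$ and all of the at most $2L$ values $\theta=\theta_l^\pm$. The first condition implies that $Q_\theta$ is positive definite with norm at most 2.

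*Claim 1. For every $\zeta\in\mathcal U_\pm$, the conditional probability of $\mathcal Y$ is $1-o(1)$, uniformly.*

We have $\|\tanh A\|_{op}\le\|A\|_{op}+n\max|A_{ij}|^3\le2\sqrt n$. So (9) and Lemma 3(a) give the bound on $\|Y\|_{op}$.

Let $Q_\theta^{(i)}$ be defined like $Q_\theta$ with agent $i$ removed. Block inversion gives, for $j\ne i$,

$$(Q_\theta)_{ij}=(Q_\theta)_{ii}\frac\theta{\sqrt n}\sum_{l\ne i}(\tanh F_{il}+2E_{il})(Q_\theta^{(i)})_{lj}.$$

The part of the sum containing $\tanh F$ is at most $2\|F_{i\cdot}\|\le2(\sqrt r\log n+K_0)$ in absolute value.

For the part containing $E$, set $Q_\theta^{(i)}$ to zero when the reduced matrix $Y$ has norm above $K_0\sqrt n$. The coefficients then have norm at most 2 and do not involve the dyads at $i$. By Lemma 1, this part is $O(\sqrt{\log n})$ for all $i,j,\theta$, with probability $1-o(1)$. Hence $|(Q_\theta)_{ij}|\le Cw\log n$, which proves the claim.

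*Claim 2. For every $Y\in\mathcal Y$, independent vectors $\zeta_l\sim\mathcal N(0,Q_{\theta_l^\pm})$ satisfy $\zeta\in\mathcal U_\pm$ with probability $1-o(1)$, uniformly.*

The array $\zeta$ is Gaussian with covariance at most $2I$. By a net argument and a union bound, with probability $1-o(1)$ we have $\|\zeta\|_{op}\le C_2\sqrt n$, with $C_2$ absolute, and all entries are $O(\sqrt{\log n})$.

Choose $\kappa\le1/(2C_2^2)$. Removing the diagonal at most doubles the operator norm, so $\|A\|_{op}\le\sqrt n$. Also $\|A_{i\cdot}\|\le C\sqrt{r\log n}$.

For $i\ne j$, the definition of $\mathcal Y$ gives

$$|\mathbb EA_{ij}|\le rn^{-1/2}w(\log n)^2\le Cw(\log n)^6 .$$

The variable $\sqrt nA_{ij}$ is a sum of $r\ge(\log n)^4$ independent, uniformly subexponential terms. Bernstein's inequality gives $\max_{i,j}|A_{ij}-\mathbb EA_{ij}|\le Cw\sqrt{\log n}$ with probability $1-o(1)$. The claim follows.

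*Comparison.* Fix $Y\in\mathcal Y$ and integrate out $\zeta$. By Claim 2, the unnormalized mass of $Y$ is

$$(1-o(1))\,e^{\pm\gamma_0\operatorname{tr}Y^3/(48n)}\prod_l\det(I-\theta_l^\pm Y/\sqrt n)^{-1/2}.$$

The logarithm of the product equals

$$\sum_{j\ge1}\frac1{2j}\Big(\sum_l(\theta_l^\pm)^j\Big)\operatorname{tr}(Y/\sqrt n)^j .$$

The terms with $j>L$ total at most $rn2^{-L}=o(1)$. By Lemma 7, the terms with $j\le L$ do not depend on the sign, apart from the contribution

$$\mp\frac{\eta\kappa^3N}{2n^{3/2}}\operatorname{tr}Y^3=\mp\frac{\gamma_0}{48n}\operatorname{tr}Y^3 .$$

This cancels the exponential prefactor. So the two unnormalized masses agree on $\mathcal Y$ up to a uniform factor $1+o(1)$. By Claim 1, both laws give $\mathcal Y$ probability $1-o(1)$. This proves (i).

**Part (ii).** Let $\gamma_0=\min\{1,\sqrt n\varepsilon^2/(\log n)^{20}\}$. If $\gamma_0\ge n^{-1/2}$, the priors in (i) satisfy Assumptions 1 and 2 with one type. The minimax risk is then at least $(1-o(1))\gamma_0$.

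It remains to prove the bound $cn^{-1/2}$. Let $\mathbb P_\gamma$ be (8) with $A=0$ and $0\le\gamma\le1$. Jensen's inequality bounds the normalizing constant from below, which gives

$$\mathrm{KL}(\mathbb P_\gamma\,\|\,\mathbb P_0)\le\frac\gamma{48n}\mathbb E_\gamma\operatorname{tr}Y^3=\frac\gamma{48n}\sum_{i\ne j}\mathbb E_\gamma\Big[(Y^2)_{ij}\tanh\frac{\gamma(Y^2)_{ij}}{8n}\Big]\le\gamma^2\,\mathbb E_\gamma\|Y\|_{op}^2 .$$

By (9) and Lemma 3(a), this is at most $C\gamma^2n$. Take $\gamma$ to be a small multiple of $n^{-1/2}$. Pinsker's inequality and the two-point argument finish the proof. ∎

### Lemmata

Assumption 1 is in force in Lemmas 1–6. The first lemma adapts the argument of Chatterjee (2007).

**Lemma 1 (Sub-Gaussian residuals).** Let $\Omega$ be a set of dyads, and let $c=(c_e)_{e\in\Omega}$ depend only on dyads outside $\Omega$. Let $\psi=1$ or $\psi=1-\sigma$. Then $X=\sum_{e\in\Omega}c_e\psi(H_e)E_e$ satisfies

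$$\Pr(|X|>Ct\|c\|)\le2e^{-t^2}\qquad(t\ge0),$$

where $C$ depends only on $B$.

***Proof.*** Condition on the dyads outside $\Omega$. By (3),

$$|\partial_eX|\le d_e:=|c_e|+\frac Cn\sum_{e'\sim e}|c_{e'}| .$$

Every dyad has fewer than $2n$ neighbors, so $\|d\|\le C\|c\|$.

For any function $f$ we have $\mathbb E[E_ef\mid g_{-e}]=v_e\partial_ef$. Let $X^0$ and $X^1$ be the values of $X$ at $g_e=0$ and $g_e=1$. Then

$$v_e|\partial_ee^{\lambda X}|\le|\lambda|d_e\,v_e(e^{\lambda X^0}+e^{\lambda X^1})\le|\lambda|d_e\,\mathbb E[e^{\lambda X}\mid g_{-e}].$$

Since $H_e$ does not depend on $g_e$, the function $\phi(\lambda)=\mathbb Ee^{\lambda X}$ satisfies

$$|\phi'(\lambda)|\le|\lambda|\sum_e|c_e|d_e\,\phi(\lambda)\le C|\lambda|\|c\|^2\phi(\lambda).$$

Integrate and apply Chernoff's bound. ∎

**Lemma 2 (Second moment).** Suppose that for each $e\in\Omega$ the function $c_e$ does not depend on $g_e$. Then

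$$\mathbb E\Big(\sum_{e\in\Omega}c_eE_e\Big)^2\le C\,\mathbb E\Big[\sum_{e\in\Omega}c_e^2+\sum_{e\ne e'\in\Omega}(\partial_{e'}c_e)^2\Big].$$

***Proof.*** The diagonal terms are at most $c_e^2$. Fix $e\ne e'$ and condition on all other dyads. The pair then has law proportional to $\exp(hg_e+h'g_{e'}+\iota g_eg_{e'})$, where $|\iota|\le(2B/n)\mathbf 1\{e\sim e'\}$.

If $\iota=0$, the expectation of $c_eE_ec_{e'}E_{e'}$ is $\sigma'(h)\sigma'(h')\,\partial_{e'}c_e\,\partial_ec_{e'}$. Restoring $\iota$ changes the four probabilities and the two residuals by $O(|\iota|)$. So the conditional expectation is at most

$$|\partial_{e'}c_e\,\partial_ec_{e'}|+C|\iota|\,(|c_e|+|\partial_{e'}c_e|)(|c_{e'}|+|\partial_ec_{e'}|).$$

Use $2xy\le x^2+y^2$ and sum over pairs. ∎

**Lemma 3 (Norm bounds).** Fix a set $\Omega$ of dyads, and let $E_{a,\Omega}$ be $E_a$ with the entries outside $\Omega$ set to zero. There are constants $C_0=C_0(B)$ and $C_1=C_1(B,q)$ such that each of the following holds with probability at least $1-Ce^{-n}$.

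(a) Both $\|E\|_{op}$ and $\|(1-P)\circ E\|_{op}$ are at most $C_0\sqrt n$.

(b) $\|(E_{a,\Omega})^W\|_4\le C_1\Lambda$ for all $a$ and all $W\in\mathcal V_5$.

In particular, $\mathbb E\|E\|_{op}^2\le Cn$.

***Proof.*** For (a), apply Lemma 1 to the quadratic forms at the points of a $1/4$-net of the unit sphere, which can be chosen with at most $9^n$ points. The moment bound follows because $\|E\|_{op}\le n$.

For (b), put $r=\lceil n\log n/K\rceil$. The set of $n_1\times n_2$ matrices of rank at most $r$ and Frobenius norm one has a $1/4$-net, inside the set, of size at most $36^{(n_1+n_2+1)r}$ (Candès and Plan, 2011, Lemma 3.1). Apply this to the matrices $M=M^W$, for which $n_1,n_2\le5K$.

Over all $a$ and $W$, the nets have at most $e^{CKr}$ points, because $Kr\ge n\log n$. By Lemma 1, with the stated probability, $|\operatorname{tr}(M^\top E_{a,\Omega})|\le C\sqrt{Kr}$ at all of them.

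Let $s_1\ge s_2\ge\cdots$ be the singular values of $(E_{a,\Omega})^W$. The supremum of this linear form over the whole set is $(\sum_{j\le r}s_j^2)^{1/2}$. The difference of two matrices in the set is a sum of two orthogonal matrices of rank at most $r$, with orthogonality in the Frobenius sense. So the supremum is at most $(1-\sqrt2/4)^{-1}$ times the maximum over the net.

Hence $\sum_{j\le r}s_j^2\le CKr$, and $s_j\le C\sqrt K$ for $j>r$. At most $5K$ singular values are nonzero. Therefore $\|(E_{a,\Omega})^W\|_4\le C(\sqrt{Kr}+K^{3/4})\le C_1\Lambda$. ∎

Strong interactions can make agents of the same type behave differently. The next lemma shows that a bounded number of extra coordinates per agent accounts for this. It is related to the block structure of mean-field solutions found by Eldan and Gross (2018).

**Lemma 4 (Structure of link probabilities).** Under Assumption 2, whenever $\|E\|_{op}\le C_0\sqrt n$, there is $V^*\in\mathcal V$ such that $\|P_a-P_a^{V^*}\|_F\le C(n\varepsilon+\sqrt n)$ for $a=1,2,3$.

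***Proof.*** Put $\rho=n\varepsilon+\sqrt n$.

*An equation for each row.* Let

$$J=(\beta\mathbf 1\mathbf 1^\top+\gamma G)/n,\qquad h_0=\beta G\mathbf 1/n,\qquad h_i=\alpha_{i\cdot}+h_0+Jg_i\quad(i\in[n]),$$

where $g_i$ is the $i$th column of $G$. By (2), $h_i(j)=H_{ij}+O(1/n)$ for $j\ne i$. So the matrix with rows $\sigma(h_i)$ is within $C\sqrt n$ of $P$ in Frobenius norm. Hence the matrix $E'$ with rows $g_i-\sigma(h_i)$ has $\|E'\|_{op}\le C\sqrt n$.

Each row of $J$ has norm at most $2B/\sqrt n$, and $\|J\|_F\le2B$. Write $J=J'+J''$, where $J'$ collects the eigenvalues of modulus above one. There are at most $4B^2$ of these. Moreover,

$$\|J''\|_{op}\le1,\qquad\|J''\|_F\le2B,\qquad\|J''y\|_\infty\le2B\|y\|/\sqrt n.\tag{10}$$

Let $\chi_l$ be the corresponding orthonormal eigenvectors. Then

$$J'g_i=\sum_l(\chi_l^\top g_i/\sqrt n)\,\sqrt nJ\chi_l .$$

The scalar coefficients lie in $[-1,1]$, and the vectors $\sqrt nJ\chi_l$ have entries in $[-2B,2B]$.

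Append these coefficients to the traits $x_i$, pad with zeros, and round to the grid of Section 5. This gives points $\xi_i\in[-1,1]^p$ and matrices $A_1,\dots,A_k\in[-2B,2B]^{n\times p}$ such that

$$h_i=h_0+A_{z_i}\xi_i+J''\sigma(h_i)+e_i,\qquad\sum_i\|e_i\|^2\le C\rho^2 .$$

The error bound combines Assumption 2, the diagonal, the rounding, and $\|E'J''\|_F\le C\sqrt n$.

For real $\xi$, the map $h\mapsto h_0+A_t\xi+J''\sigma(h)$ is a contraction with constant $1/4$. Let $\Phi_t(\xi)$ be its fixed point. Then $\|h_i-\Phi_{z_i}(\xi_i)\|\le\frac43\|e_i\|$. Thus $P$ is within $C\rho$, in Frobenius norm, of the matrix with rows $\sigma(\Phi_{z_i}(\xi_i))$.

*Analyticity.* On the strip $|\operatorname{Im}z|\le1$ we have $|\sigma|\le1$ and $|\sigma'|\le1/2$. Put $r_0=1/(8B^2p)$. Fix a real point $\xi^0$ and a complex point $\xi$ with $\|\xi-\xi^0\|_\infty\le r_0$. Consider the map

$$y\mapsto A_t(\xi-\xi^0)+J''\{\sigma(\Phi_t(\xi^0)+y)-\sigma(\Phi_t(\xi^0))\}$$

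on the set $\{y\in\mathbb C^n:\|y\|_\infty\le1,\ \|y\|\le\sqrt n/(2B)\}$.

The first term has entries of modulus at most $1/(4B)$. By (10), the second has norm at most $\sqrt n/(4B)$ and entries of modulus at most $1/2$. So the map preserves the set, and it is a contraction with constant $1/2$.

Its iterates from zero are holomorphic in $\xi$ and converge uniformly. Hence each coordinate of $\sigma(\Phi_t(\xi))$ extends holomorphically to the polydisc of radius $r_0$ around $\xi^0$, with modulus at most one.

*Polynomial approximation.* Divide $[-1,1]^p$ into $\lceil2/r_0\rceil^p$ cubes of side at most $r_0$. Apply Cauchy's estimate on complex lines through the center of a cube. On that cube, the Taylor polynomial of degree $m$ has error at most $\sum_{j>m}2^{-j}\le1/n$.

Label each agent by the pair consisting of its type and its cube. This uses at most $k'$ labels, and together with the points $\xi_i$ it defines $V^*\in\mathcal V$. We have shown that $P$ is within $C\rho$ of a matrix whose columns lie in $V^*$. Restricting to a block gives $\|(I-\Pi_a^{V^*})P_a\|_F\le C\rho$. The symmetry of $P$ gives $\|P_a(I-\Pi_{a+1}^{V^*})\|_F\le C\rho$. The lemma follows. ∎

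**Lemma 5 (Residual triangles).** Let $\delta=\max_a\|\Delta_a\|_F$. There is a random variable $\Xi$ with $\mathbb E\Xi^2\le Cn^3$ such that, on the event of Lemma 3(a),

$$|\operatorname{tr}(R_1R_2R_3)-b-\gamma\widehat J-\Xi|\le C(n^{3/2}+\delta^2),\qquad\widehat J\ge cn^2-C(n^{3/2}+n\delta).$$

***Proof.*** Since $R_a=E_a+\Delta_a$,

$$\operatorname{tr}(R_1R_2R_3)-b=\operatorname{tr}(E_1R_2R_3)+\operatorname{tr}(\Delta_1E_2R_3)+\operatorname{tr}(\Delta_1\Delta_2E_3).\tag{11}$$

The $a$th term is $\sum c_eE_e$, summed over the dyads of block $a$. For $i\in I_1$, $j\in I_2$ and $l\in I_3$, the coefficients are

$$c_{ij}=\sum_lR_{jl}R_{li},\qquad c_{jl}=\sum_iR_{li}\Delta_{ij},\qquad c_{li}=\sum_j\Delta_{ij}\Delta_{jl}.$$

Each first-stage fit uses only its own block. So $c_e$ depends on the block containing $e$ only through $P$. By (3), for $e$ and $e'$ in the same block, $|\partial_{e'}c_e|\le C$ if they share an agent, and $\partial_{e'}c_e=0$ otherwise.

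By (5), we always have $\|R_a\|_{op}\le C_0\sqrt n$ and $\|\Delta_a\|_{op}\le C_0\sqrt n+\|E\|_{op}$. All entries of these matrices lie in $[-1,1]$. Hence $\mathbb E\sum_ec_e^2\le Cn^3$.

Write $c_e=c_e^0+g_e\partial_ec_e$, where $c_e^0$ is the value at $g_e=0$. Let $\Xi=\sum_ec_e^0E_e$, summed over the three blocks. Applying Lemma 2 to each block gives $\mathbb E\Xi^2\le Cn^3$.

The rest of (11) is $\sum_eg_eE_e\,\partial_ec_e$. Put $\Gamma=\beta\mathbf 1\mathbf 1^\top+\gamma G$ and $N=G\circ E$. By (3), $\partial_{jl}P_{ij}=v_{ij}\Gamma_{il}/n+O(n^{-2})$ for any distinct $i,j,l$. So this remainder equals

$$\frac1n\Big\{\operatorname{tr}\big(v_1N_2(\Gamma_3\circ R_3)\big)+\operatorname{tr}\big(v_1(\Gamma_2\circ\Delta_2)N_3\big)+\operatorname{tr}\big((\Gamma_1\circ\Delta_1)v_2N_3\big)\Big\}+O(n).\tag{12}$$

Write $M\simeq M'$ if $\|M-M'\|_{op}\le C\sqrt n$. In a trace of three matrices with bounded entries, such a replacement costs $O(n^{5/2})$.

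Put $D_a=G_a\circ\Delta_a$. The identity $N=v+(1-P)\circ E$ and the operator norm bounds give

$$N_a\simeq v_a,\qquad G_a\circ R_a\simeq v_a+D_a,\qquad\Gamma_a\circ\Delta_a\simeq\gamma D_a,\qquad\Gamma_a\circ R_a\simeq\gamma(v_a+D_a).$$

Therefore (12) equals

$$\frac\gamma n\operatorname{tr}\big(v_1v_2v_3+v_1v_2D_3+v_1D_2v_3+D_1v_2v_3\big)+O(n^{3/2}).$$

On the other hand,

$$\widehat J=\frac1n\operatorname{tr}\big((v_1+D_1)(v_2+D_2)(v_3+D_3)\big)+O(n^{3/2}).$$

In this expansion, the terms with at least two factors $D_a$ contribute $O(\delta^2)$. This proves the first assertion.

For the second, the terms with at least one factor $D_a$ contribute $O(n\delta)$. Since $|H_e|\le4B$, we also have $\operatorname{tr}(v_1v_2v_3)\ge\sigma'(4B)^3\lfloor n/3\rfloor^3$. ∎

**Lemma 6 (Uniformity over descriptions).** With probability at least $1-C/n$, every $W\in\mathcal V_5$ satisfies

$$\big|\operatorname{tr}(R_1^WR_2^WR_3^W)-\operatorname{tr}(\Delta_1^W\Delta_2^W\Delta_3^W)\big|\le C\sqrt{n\log n}\,\Lambda^2 .$$

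***Proof.*** Telescope as in (11). It suffices to bound $\operatorname{tr}(E_a^WX^WZ^W)$, where $X\in\{R_{a+1},\Delta_{a+1}\}$ and $Z\in\{R_{a+2},\Delta_{a+2}\}$. By (5) and Lemma 3(b), with probability at least $1-Ce^{-n}$, both $\|X^W\|_4$ and $\|Z^W\|_4$ are at most $2C_1\Lambda$ for all $W$.

The matrices $X$ and $Z$ may depend on block $a$. I remove this dependence by random decoupling. Let $\Omega$ be a uniformly random subset of block $a$, independent of $G$. Its complement in the block has the same law. So it suffices to bound the trace with $E_{a,\Omega}$ in place of $E_a$.

Form a symmetric matrix $\widetilde G$ from $G$ by zeroing the dyads in $\Omega$ and doubling the other dyads of block $a$. Define $\widetilde H$ by (2) with $\widetilde G$ in place of $G$, and put $\widetilde P=\sigma(\widetilde H)$.

Let $e$ be a dyad in one of the other two blocks. Its endpoints lie in different groups, so no product in (2) has both factors in block $a$. Given $G$, the difference $\widetilde H_e-H_e$ is thus a sum of at most $2n$ independent symmetric terms, each bounded by $2B/n$. By Hoeffding's inequality, with probability at least $1-1/n$,

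$$\|\widetilde P_{a'}-P_{a'}\|_F\le C\sqrt{n\log n}\qquad(a'\ne a).$$

Obtain $\widetilde X$ and $\widetilde Z$ by replacing $P$ with $\widetilde P$ in any factor $\Delta$, leaving any factor $R$ unchanged. These matrices depend only on $\Omega$ and the dyads outside $\Omega$. Since $\Lambda\ge\sqrt{n\log n}$, both $\|\widetilde X^W\|_4$ and $\|\widetilde Z^W\|_4$ are at most $C\Lambda$.

Apply Lemma 3(b) conditionally on $\Omega$. Then replacing $(X,Z)$ by $(\widetilde X,\widetilde Z)$ changes the trace by at most

$$\|(E_{a,\Omega})^W\|_4\Big(\|X-\widetilde X\|_F\|Z^W\|_4+\|\widetilde X^W\|_4\|Z-\widetilde Z\|_F\Big)\le C\sqrt{n\log n}\,\Lambda^2 .$$

The remaining trace is $\operatorname{tr}(E_{a,\Omega}\widetilde X^W\widetilde Z^W)$, which is a linear form covered by Lemma 1. Take $t=C\sqrt{n\log n}$ there, and use a union bound over $\mathcal V_5$. With probability at least $1-2e^{-n}$, for all $W$, this trace is at most

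$$C\sqrt{n\log n}\,\|\widetilde X^W\widetilde Z^W\|_F$$

in absolute value. On the events above, $\|\widetilde X^W\widetilde Z^W\|_F\le C\Lambda^2$. This completes the proof. ∎

**Lemma 7 (Moving one power sum).** For $L\ge3$ and $|\eta|\le1/(8L^3)$, there are numbers $t_1(\eta),\dots,t_L(\eta)\in(-1,1)$ such that

$$\sum_it_i(\eta)^j=\sum_it_i(0)^j+3\eta\,\mathbf 1\{j=3\}\qquad(1\le j\le L).$$

***Proof.*** Let $\mathcal T_L$ be the Chebyshev polynomial of degree $L$, and define $\mathcal Df(x)=(f(x)-f(0))/x$. Let $\|\cdot\|_\infty$ denote the supremum on $[-1,1]$. For a polynomial $f$ of degree at most $L$, Bernstein's inequality gives $|f(\sin\vartheta)-f(0)|\le L|\vartheta|\|f\|_\infty$. Hence $\|\mathcal Df\|_\infty\le(\pi L/2)\|f\|_\infty$.

Put

$$f_\eta=\sum_{j\ge0}\frac{(-\eta)^j}{j!}\mathcal D^{3j}\mathcal T_L .$$

Then $\|f_\eta-\mathcal T_L\|_\infty\le e^{\pi^3/64}-1<1$. So $f_\eta$ alternates in sign at the $L+1$ extreme points of $\mathcal T_L$. It therefore has $L$ roots $t_i(\eta)$ in $(-1,1)$.

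The polynomial $f_\eta$ is the polynomial part of $\mathcal T_L(x)e^{-\eta/x^3}$ at infinity. Thus

$$\log\frac{f_\eta(x)}{\mathcal T_L(x)}=-\eta x^{-3}+O(x^{-L-1}).$$

The left side also equals $-\sum_{j\ge1}\frac1{jx^j}\sum_i\{t_i(\eta)^j-t_i(0)^j\}$. Comparing coefficients proves the lemma. ∎

### Verification of Assumption 2 and proof of the corollaries

**Corollary 1.** Parts (i) and (ii) follow from Theorem 1 and Theorem 2(ii). When $k=n$, every bounded $\alpha$ satisfies Assumption 2 with $\varepsilon=0$. So Theorem 2(i) with $\gamma_0=1$ gives part (iii). ∎

**Corollary 2.** For (i), divide $[0,1]^d$ into $k=\lfloor n^{4/(3d+4s)}\rfloor^d$ equal cubes with centers $c_t$. Here $k\le n$ because $s>d/4$. Let $z_i$ index the cube containing $u_i$. For multi-indices $|\nu|\le\underline s$, put

$$x_{i,\nu}=(u_i-c_{z_i})^\nu/\nu!,\qquad w_{t,j,\nu}=\partial_u^\nu f(c_t,u_j).$$

Taylor's theorem gives Assumption 2 with $q=\binom{d+\underline s}{d}$ and $\varepsilon\le Ck^{-s/d}$. Both $(k/n)^{3/2}$ and $\sqrt n\,k^{-2s/d}$ are then of order $n^{-3(4s-d)/(2(4s+3d))}$. Theorem 1 gives the risk bound, and Markov's inequality gives sign recovery.

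For (ii), place the agents at distinct points of a grid with spacing $h\asymp n^{-1/d}$. Take a smooth function $\varphi$ supported in the ball of radius $1/3$, with $\varphi(0)=1$. Let $\bar\alpha=\pm(n-2)/(4n)$. For $\alpha$ in the support of $\mu_\pm$ with $\gamma_0=1$, define

$$f(u,u')=\bar\alpha+\sum_{i\ne j}(\alpha_{ij}-\bar\alpha)\,\varphi\Big(\frac{u-u_i}h\Big)\varphi\Big(\frac{u'-u_j}h\Big).$$

This function is symmetric and satisfies $f(u_i,u_j)=\alpha_{ij}$ for $i\ne j$. The summands have disjoint supports. So the sum has Hölder norm $O(n^{s/d-1/4}(\log n)^{10})$, which tends to zero when $s<d/4$. Hence $f$ is $s$-smooth for large $n$, and Theorem 2(i) applies with the positions known. ∎
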